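# A Second-Moment Proof of the Oracle Bound for the *P-learner*

Claude

*Autonomous unpublished manuscript*

## Abstract

The *P-learner* of Sverdrup and Cui (2023) estimates conditional average treatment effects under unmeasured confounding. Their main theorem asserts that its kernel version attains the rate of an oracle who knows the bridge functions. We give a short, self-contained proof based on first-order optimality conditions and second moments, with no empirical process theory or exponential inequalities. An ordinary ridge penalty gives the rate without logarithmic factors, and the distance between learner and oracle is of smaller order than the rate.

The printed theorem needs a correction: we show by example that its sup-norm constraint can make even the oracle inconsistent, whatever the penalty. We prove the rate for the constrained estimator whenever the approximation bound needed by the original argument holds. If the cap is imposed by truncation instead, we prove it over the full parameter range with no added assumption.

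## 1. Introduction

Knowing who benefits from a treatment requires an estimate of the conditional average treatment effect (CATE). For studies in which confounders are seen only through proxies, Sverdrup and Cui (2023) propose the *P-learner*, which cross-fits two bridge functions and regresses the resulting doubly robust scores on the covariates. Their Theorem 1 states that penalized kernel regression in the last step has regret $O_P(n^{-(1-2\beta)/[p+(1-2\beta)]})$, where $p$ describes the kernel and $\beta$ the roughness of the CATE.

Their proof compares the estimated and oracle losses uniformly over a family of function classes. It uses an interpolation inequality of Mendelson and Neeman (2010), a chaining lemma of Nie and Wager (2021), Talagrand's inequality, and a union bound over two scales. It then refers to the proof of Theorem 3 of Nie and Wager (2021), which also needs a uniform comparison of empirical and population regrets and a model selection argument.

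We compare the two minimizers directly. Adding their optimality conditions bounds their difference by the norm of a single sample average, and a variance calculation controls that average. The only uniform statement we need is that the empirical ridge norm dominates the population one. This also follows from a variance calculation.

### 1.1 The Sup-Norm Cap

Sverdrup and Cui (2023) minimize over functions bounded by $2M$, where $M$ bounds the outcome. The true CATE obeys this cap, but its approximations in the kernel space need not. Section 4 shows that, for this reason, the theorem as printed is false for every $(p,\beta)$ with $2\beta>1-p$. We therefore work with an arbitrary convex constraint, so that one argument covers both the original estimator and its truncated counterpart.

### 1.2 Previous Work

The closest result is Theorem 3 of Nie and Wager (2021) for the *R-learner*, which assumes $2\beta<1-p$ and gives the rate up to logarithms. Foster and Syrgkanis (2023) treat general orthogonal losses, using local Rademacher complexities for empirical risk minimization. Kennedy (2023) compares a pseudo-outcome regression directly with its oracle under a stability condition, and we share that viewpoint. Yang et al. (2023) analyze a different, series-based estimator of the proximal CATE, and Kim (2026) studies two-stage kernel estimators under unconfoundedness.

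Without nuisance components or constraints the rate is known. See Steinwart et al. (2009) for truncated ridge regression, and Fischer and Steinwart (2020) for a proof by operator concentration. Mourtada and Rosasco (2022) avoid concentration through an exchangeability argument. Their bound concerns unconstrained, well-specified ridge regression and is of the right order for penalties $\lambda\gtrsim 1/n$, which covers only part of our range.

Several of our ingredients are borrowed. The ridge inner product and its effective dimension are standard (Caponnetto and De Vito, 2007; Shang and Cheng, 2013). The three-term expansion of the score appears in Sverdrup and Cui (2023), and we bound it by the cross-fitting argument of Chernozhukov et al. (2018) and Semenova and Chernozhukov (2021). Multiplying errors from independent blocks, as in Lemma 1, is the idea behind the golfing scheme of Gross (2011). Here we multiply their positive parts, for which second moments suffice.

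## 2. CATE Estimation with Proxies

### 2.1 Setup

We observe $n$ independent copies of $(X,Z,W,A,Y)$, consisting of covariates, two proxies, a binary treatment and the outcome $Y=Y(A)$. The confounder $U$ is unobserved, and $0<\Pr(A=1\mid U,X)<1$. The target is $\tau^*(x)=\mathbb E[Y(1)-Y(0)\mid X=x]$. Assumptions are numbered as in Sverdrup and Cui (2023).

**Assumption 1.** $Y\perp Z\mid U,X,A$.

**Assumption 2.** $W\perp (Z,A)\mid U,X$.

**Assumption 3.** $(Y(1),Y(0))\perp A\mid U,X$.

**Assumption 4.** Given $A=a$ and $X=x$, a square-integrable function of $U$ with conditional mean zero given $Z$ vanishes almost surely.

**Assumption 5.** The same holds with $W$ in place of $Z$.

Throughout, there are bridge functions $h^*$ and $q^*$ with

$$\mathbb E[Y-h^*(W,A,X)\mid Z,A,X]=0, \tag{1}$$

$$\mathbb E[\mathbf 1\{A=a\}\,q^*(Z,a,X)\mid W,X]=1,\qquad a=0,1. \tag{2}$$

### 2.2 Scores and Regret

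The doubly robust score of Cui et al. (2024) is $\Gamma=\Gamma^1-\Gamma^0$, where

$$\Gamma^a=\mathbf 1\{A=a\}\,q^*(Z,a,X)\,\{Y-h^*(W,a,X)\}+h^*(W,a,X).$$

The sample is divided into a fixed number of folds. The estimated score $\hat\Gamma_i$ replaces $h^*,q^*$ by estimates $\hat h,\hat q$ trained outside the fold of observation $i$.

Write $P$ for the law of $X$, $\|\cdot\|_2$ for the norm of $L_2(P)$, and $\mathbb P_n$ for the sample average. As recalled in Appendix A, $\mathbb E[\Gamma\mid X]=\tau^*(X)$. The regret is therefore

$$R(\tau)=\mathbb E(\Gamma-\tau(X))^2-\mathbb E(\Gamma-\tau^*(X))^2=\|\tau-\tau^*\|_2^2 .$$

## 3. The Oracle Bound

Let $\mathcal C$ be a reproducing kernel Hilbert space. Assumptions 6–9, stated in Appendix A, require bounded eigenfunctions, eigenvalues $O(j^{-1/p})$, a source condition of order $\beta$, fourth-root nuisance rates, and a bound $M$ on $Y$, $h^*$ and $q^*$. Set

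$$s=1-2\beta,\qquad \lambda=n^{-1/(s+p)},\qquad r_n=\lambda^s=\frac{\lambda^{-p}}{n}=n^{-(1-2\beta)/[p+(1-2\beta)]}.$$

For a nonempty closed convex set $\mathcal D\subseteq\mathcal C$, the learner and the oracle are

$$\hat\tau=\arg\min_{\tau\in\mathcal D}\big\{\mathbb P_n(\hat\Gamma-\tau)^2+\lambda\|\tau\|_{\mathcal C}^2\big\},\qquad 
\tilde\tau=\arg\min_{\tau\in\mathcal D}\big\{\mathbb P_n(\Gamma-\tau)^2+\lambda\|\tau\|_{\mathcal C}^2\big\}.$$

Both exist and are unique by strong convexity. Let

$$\mathcal C_\alpha=\{\tau\in\mathcal C:\|\tau\|_{\mathcal C}\le\alpha,\ \|\tau\|_\infty\le 2M\}.$$

The estimators of Sverdrup and Cui (2023) correspond to $\mathcal D=\mathcal C_\infty$, which imposes only the cap.

**Proposition 1.** *Under Assumptions 1–9, for every such $\mathcal D$ and every nonrandom sequence $g_n\in\mathcal D$,*

$$\|\hat\tau-\tilde\tau\|_2^2=o_P(r_n),\qquad R(\tilde\tau)=O_P\big(r_n+R(g_n)+\lambda\|g_n\|_{\mathcal C}^2\big).$$

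Appendix A contains the proof. The first bound shows, with no further condition, that the learner attains the rate $r_n$ if and only if the oracle does. The second reduces that question to finding a good approximation of $\tau^*$ in $\mathcal D$.

**Theorem 1.** *Under Assumptions 1–9,*

$$R(\hat\tau)=O_P(r_n),\qquad R(\tilde\tau)=O_P(r_n),\qquad R(\hat\tau)-R(\tilde\tau)=o_P(r_n)$$

*in each of the following cases:*

*(a) $\mathcal D=\mathcal C$, whether or not the two fits are afterwards truncated to $[-2M,2M]$;*

*(b) $\mathcal D=\mathcal C_\infty$, $2\beta<1-p$ and $\|\tau^*\|_\infty<2M$;*

*(c) $\mathcal D=\mathcal C_\infty$ and $\inf_{\tau\in\mathcal C_\alpha}R(\tau)=O(\alpha^{-s/\beta})$ as $\alpha\to\infty$.*

Appendix B deduces this from Proposition 1. Cases (a) and (c) allow all $0<p<1$ and $0<\beta<1/2$.

Case (b) has the parameter range of Nie and Wager (2021). Since $\|\tau^*\|_\infty\le2\|Y\|_\infty$, its last condition holds whenever $M$ is chosen larger than the exact bound on $|Y|$.

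The condition in (c) is what the original argument needs to turn regret against the best element of $\mathcal C_\alpha$ into the stated rate. For uncapped balls it follows from the source condition (Smale and Zhou, 2003). For capped balls it can fail, as we now show.

## 4. A Cautionary Example

**Proposition 2.** *For every $0<p<1$ and $0<\beta<1/2$ with $2\beta>1-p$, there is a model satisfying Assumptions 1–9, with $\|\tau^*\|_\infty<2M$, in which $R(\tau)\ge1$ for all $\tau\in\mathcal C_\infty$.*

The model is given in Appendix C. Every function in its kernel space satisfies $\tau(0)=2\int\tau\,dP$. A cap of $4$ then keeps the mean of $\tau$ at most $2$, while the true effect is the constant $3$. No choice of penalty makes the constrained learner or its oracle consistent. The truncated learner attains the rate $r_n$ in the same model by Theorem 1(a).

## 5. Discussion and Extensions

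The proof uses the proximal structure only to show that the oracle score is conditionally unbiased, and that the score error is a small conditionally centered term plus a term of $L_1$-norm $o_P(n^{-1/2})$. It therefore applies to other bounded doubly robust scores with these properties, such as that of the *DR-learner*.

For the constrained estimator, Theorem 1(b) and Proposition 2 leave two boundary cases: $2\beta=1-p$, and $2\beta<1-p$ with $\|\tau^*\|_\infty$ exactly $2M$. There we prove equivalence with the oracle, and the rate under condition (c). We do not decide whether that condition can be dropped. The truncated estimator has no such exceptions.

## A. Proof of Proposition 1

Let $P$ have compact support $\mathcal X\subset\mathbb R^d$. The kernel is continuous, with Mercer expansion $K(x,y)=\sum_j\sigma_j\psi_j(x)\psi_j(y)$, where $\sigma_j>0$ and $(\psi_j)$ is an orthonormal basis of $L_2(P)$. Its integral operator is $T_K$. The space $\mathcal C$ consists of the functions $f=\sum_jf_j\psi_j$ with $\|f\|_{\mathcal C}^2=\sum_jf_j^2/\sigma_j<\infty$. Write $\tau^*=\sum_j\theta_j\psi_j$ in $L_2(P)$.

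**Assumption 6.** $K(x,x)\le1$, $\sigma_j\le G_1j^{-1/p}$ and $\|\psi_j\|_\infty\le G_2$, for constants $G_1,G_2$ and $0<p<1$.

**Assumption 7.** $\|T_K^\beta\tau^*\|_{\mathcal C}^2=\sum_j\sigma_j^{-s}\theta_j^2$ is finite, where $s=1-2\beta$ and $0<\beta<1/2$.

**Assumption 8.** For each fold and each $a$, the mean squares of $(\hat h-h^*)(W,a,X)$ and $(\hat q-q^*)(Z,a,X)$, conditional on the training data, are $o_P(n^{-1/2})$.

**Assumption 9.** $|Y|$, $|h^*|$ and $|q^*|$ are at most $M$.

By Markov's inequality, unconditional mean squares of order $o(n^{-1/2})$ imply Assumption 8. We do not need $\hat h$ or $\hat q$ to be bounded.

**Identification.** We recall the argument of Miao et al. (2018). By Assumptions 1 and 2, $\mathbb E[Y-h^*(W,A,X)\mid U,Z,A,X]$ does not depend on $Z$. By (1) and Assumption 4 it vanishes. Assumptions 3 and 2 then give

$$\mathbb E[Y(a)\mid U,X]=\mathbb E[Y\mid U,A=a,X]=\mathbb E[h^*(W,a,X)\mid U,X].$$

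Hence $|\tau^*|\le2\|Y\|_\infty\le 2M$ and, using (1) again, $\mathbb E[\Gamma\mid X]=\tau^*(X)$.

**The ridge norms.** Define two inner products on $\mathcal C$:

$$\langle f,g\rangle_\lambda=\mathbb E[f(X)g(X)]+\lambda\langle f,g\rangle_{\mathcal C},\qquad \langle f,g\rangle_n=\mathbb P_n[fg]+\lambda\langle f,g\rangle_{\mathcal C}.$$

The element $k_x=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}\psi_j(x)\psi_j$ satisfies $\langle f,k_x\rangle_\lambda=f(x)$, and

$$\|k_x\|_\lambda^2=\sum_j\frac{\sigma_j\psi_j(x)^2}{\sigma_j+\lambda}\le G_2^2\int_0^\infty\min\Big\{1,\frac{G_1t^{-1/p}}{\lambda}\Big\}\,dt=\frac{G_2^2G_1^p}{1-p}\,\lambda^{-p}=:\kappa .$$

Thus $\kappa/n$ is a constant multiple of $r_n$.

**Lemma 1.** *There is a constant $\gamma$ such that, with probability tending to one, $\|f\|_\lambda\le\gamma\|f\|_n$ for all $f\in\mathcal C$.*

*Proof.* Fix an integer $B>p/s$ and take $B$ disjoint blocks of $m=\lfloor n/B\rfloor$ observations. (One block suffices when $2\beta<1-p$.) All operators below act on $(\mathcal C,\langle\cdot,\cdot\rangle_\lambda)$.

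Let $\Sigma=\mathbb E[k_X\otimes k_X]$, so that $\operatorname{tr}\Sigma\le\kappa$. Since $\langle f,\Sigma f\rangle_\lambda=\|f\|_2^2$, we also have $0\preceq\Sigma\preceq I$. Put

$$\Delta_b=\Sigma-\frac1m\sum_{i\in\text{block }b}k_{X_i}\otimes k_{X_i}.$$

This is an average of independent centered operators, so

$$\mathbb E\Delta_b^2\preceq\frac1m\,\mathbb E\big[\|k_X\|_\lambda^2\,k_X\otimes k_X\big]\preceq\frac\kappa m\,\Sigma. \tag{3}$$

For $n\ge B$ we have $n/m\le2B$, and hence

$$0\le\langle f,(I-\Delta_b)f\rangle_\lambda=\frac1m\sum_{i\in\text{block }b}f(X_i)^2+\lambda\|f\|_{\mathcal C}^2\le2B\|f\|_n^2. \tag{4}$$

Let $D_b$ be $\Delta_b$ with its negative eigenvalues replaced by zero. Then $D_b^2\preceq\Delta_b^2$. Because $\Delta_b\preceq I$ by (4), we also have $0\preceq D_b\preceq I$ and $(I-D_b)^2\preceq I-\Delta_b$.

Let $Q_b=D_b\cdots D_1$. By (3), the Hilbert–Schmidt norm satisfies $\mathbb E\|Q_1\|_{\rm HS}^2\le\kappa^2/m$. For $b\geq 2$, independence of the blocks gives

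$$\mathbb E\|Q_b\|_{\rm HS}^2=\mathbb E\operatorname{tr}\big(Q_{b-1}^*\,\mathbb E[D_b^2]\,Q_{b-1}\big)\le\frac\kappa m\,\mathbb E\|Q_{b-1}\|_{\rm HS}^2 .$$

Therefore $\mathbb E\|Q_B\|_{\rm HS}^2\le\kappa(\kappa/m)^B=O(\lambda^{Bs-p})\to0$. With probability tending to one, $Q_B$ thus has operator norm at most $1/2$. On that event, the identity $I-Q_B=\sum_{b=1}^BD_B\cdots D_{b+1}(I-D_b)$ and (4) give

$$\tfrac12\|f\|_\lambda\le\|(I-Q_B)f\|_\lambda\le\sum_{b=1}^B\|(I-D_b)f\|_\lambda\le B\sqrt{2B}\,\|f\|_n. \qquad\square$$

**Lemma 2.** *The averages $V_1=\mathbb P_n[(\Gamma-\tau^*(X))k_X]$ and $V_2=\mathbb P_n[(\hat\Gamma-\Gamma)k_X]$ satisfy $\|V_1\|_\lambda^2=O_P(r_n)$ and $\|V_2\|_\lambda^2=o_P(r_n)$.*

*Proof.* For a sum over at most $n$ independent copies of a pair $(X,\xi)$,

$$\mathbb E\Big\|\frac1n\sum_i\xi_ik_{X_i}\Big\|_\lambda\le
\begin{cases}\sqrt{\kappa\,\mathbb E\xi^2/n}&\text{if }\mathbb E[\xi\mid X]=0,\\[2pt] \sqrt\kappa\;\mathbb E|\xi|&\text{always.}\end{cases} \tag{5}$$

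The first bound holds because cross terms in the squared norm have mean zero. The second is the triangle inequality. As $\Gamma$ is bounded, the first bound proves the claim for $V_1$.

For $V_2$, fix a fold and a value $a$, and condition on that fold's training data. Evaluate all bridge functions at $a$, and write $\delta_h=\hat h-h^*$, $\delta_q=\hat q-q^*$ and $\mathbf 1_a=\mathbf 1\{A=a\}$. Then

$$\hat\Gamma^a-\Gamma^a=\mathbf 1_a\delta_q\,(Y-h^*)+(1-\mathbf 1_aq^*)\,\delta_h-\mathbf 1_a\delta_q\delta_h .$$

The first two terms have mean zero given $X$, by (1) and (2) respectively. Their second moments are $o_P(1)$ by Assumptions 8 and 9. The third has mean absolute value $o_P(n^{-1/2})$ by Cauchy–Schwarz and Assumption 8. By (5) and the conditional Markov inequality, each term contributes $o_P(\sqrt{\kappa/n})$ to $\|V_2\|_\lambda$. Sum over $a$ and the finitely many folds. $\square$

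*Proof of Proposition 1.* Work on the event of Lemma 1. Since $\mathcal D$ is convex, the first-order conditions say that for all $g\in\mathcal D$,

$$\langle\hat\tau,\hat\tau-g\rangle_n\le\mathbb P_n[\hat\Gamma(\hat\tau-g)],\qquad\langle\tilde\tau,\tilde\tau-g\rangle_n\le\mathbb P_n[\Gamma(\tilde\tau-g)]. \tag{6}$$

Take $g=\tilde\tau$ in the first inequality and $g=\hat\tau$ in the second, and add. With $f=\hat\tau-\tilde\tau$,

$$\|f\|_n^2\le\mathbb P_n[(\hat\Gamma-\Gamma)f]=\langle V_2,f\rangle_\lambda\le\gamma\|V_2\|_\lambda\|f\|_n .$$

Thus $\|f\|_2\le\gamma\|f\|_n\le\gamma^2\|V_2\|_\lambda$, and Lemma 2 gives the first claim.

Next take $g=g_n$ in the second inequality of (6). Put $f=\tilde\tau-g_n$ and $\varepsilon_n^2=\mathbb P_n(\tau^*-g_n)^2+\lambda\|g_n\|_{\mathcal C}^2$. By Cauchy–Schwarz,

$$\|f\|_n^2\le\langle V_1,f\rangle_\lambda+\mathbb P_n[(\tau^*-g_n)f]-\lambda\langle g_n,f\rangle_{\mathcal C}\le(\gamma\|V_1\|_\lambda+\varepsilon_n)\|f\|_n .$$

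Hence

$$\|\tilde\tau-\tau^*\|_2\le\gamma^2\|V_1\|_\lambda+\gamma\varepsilon_n+\|g_n-\tau^*\|_2.$$

Since $\mathbb E\varepsilon_n^2=R(g_n)+\lambda\|g_n\|_{\mathcal C}^2$, Lemma 2 and Markov's inequality give the second claim. $\square$

## B. Proof of Theorem 1

It suffices to find, for all large $n$, a function $g_n\in\mathcal D$ with $R(g_n)+\lambda\|g_n\|_{\mathcal C}^2=O(\lambda^s)$. Proposition 1 then bounds both regrets by $O_P(r_n)$, and

$$|R(\hat\tau)-R(\tilde\tau)|\le\|\hat\tau-\tilde\tau\|_2\big(R(\hat\tau)^{1/2}+R(\tilde\tau)^{1/2}\big)=o_P(r_n).$$

(a) Take the finite sum $g_n=\sum_{j:\sigma_j\ge\lambda}\theta_j\psi_j$. Then

$$R(g_n)+\lambda\|g_n\|_{\mathcal C}^2=\sum_j\theta_j^2\min\{1,\lambda/\sigma_j\}\le\lambda^s\sum_j\sigma_j^{-s}\theta_j^2=O(\lambda^s).$$

Truncation to $[-2M,2M]$ is 1-Lipschitz and fixes $\tau^*$, so it increases neither the regrets nor the distance between the two fits.

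(b) Here $s>p$, so $\sum_j\sigma_j^s<\infty$. Cauchy–Schwarz and Assumption 7 give $\sum_j|\theta_j|<\infty$. The same $g_n$ therefore converge uniformly to a continuous version of $\tau^*$. As $\|\tau^*\|_\infty<2M$, they lie in $\mathcal C_\infty$ for large $n$.

(c) Take $\alpha=\lambda^{-\beta}$ and $g_n\in\mathcal C_\alpha$ with $R(g_n)=O(\alpha^{-s/\beta})=O(\lambda^s)$. Then $\lambda\|g_n\|_{\mathcal C}^2\le\lambda^{1-2\beta}=\lambda^s$. $\square$

## C. Data Generating Process for Proposition 2

Let $X$ be uniform on $[0,1]$, let $A$ be an independent fair coin, and let $U,Z,W$ be constants. Put

$$Y(a)=h^*(w,a,x)=3(a-\tfrac12),\qquad q^*=2,\qquad\hat h=h^*,\qquad\hat q=q^*,\qquad M=2.$$

Equations (1)–(2) and Assumptions 1–5, 8 and 9 hold, and $\tau^*\equiv3<2M$.

Let $e_j(x)=\sqrt2\sin(j\pi x)$ and $\mu_j=\int_0^1e_j$, so that $|\mu_j|\le1/j$. The map $f\mapsto f-2\int_0^1f$ is an orthogonal reflection of $L_2[0,1]$. Hence the functions $\psi_j=e_j-2\mu_j$ form an orthonormal basis, with

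$$\|\psi_j\|_\infty\le4,\qquad\psi_j(0)=-2\mu_j=2\int_0^1\psi_j .$$

Set $\sigma_j=c\,j^{-1/p}$ with $c^{-1}=16\sum_jj^{-1/p}$. The kernel $K(x,y)=\sum_j\sigma_j\psi_j(x)\psi_j(y)$ is continuous and satisfies Assumption 6. The coefficients of $\tau^*$ are $\theta_j=-3\mu_j$. Since $s<p$,

$$\sum_j\sigma_j^{-s}\theta_j^2\le9c^{-s}\sum_jj^{s/p-2}<\infty,$$

so Assumption 7 holds too.

Every $\tau\in\mathcal C$ has absolutely summable coefficients, by Cauchy–Schwarz and $\sum_j\sigma_j<\infty$. Its expansion thus converges uniformly, so $\tau$ is continuous and $\tau(0)=2\int_0^1\tau$. If $\|\tau\|_\infty\le2M=4$, then $\int_0^1\tau\le2$, and

$$R(\tau)=\int_0^1(\tau-3)^2\ge\Big(3-\int_0^1\tau\Big)^2\ge1. \qquad\square$$
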